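# A Two-Sigma Rule for Hadamard Sketching: Exact Worst-Case Coverage in Randomized PCA and Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subsampled randomized Hadamard transform (SRHT) comes with closed-form confidence intervals for full-data eigenvalues, eigenvectors and regression coefficients. Their justification assumes that the unobserved data are delocalized, and without this assumption the error need not be asymptotically normal. In this paper, we ask how low the coverage of the same intervals can fall when the assumption is dropped.

For eigenvalues, there is a sharp threshold. The interval with critical value $z$ is asymptotically valid without delocalization if and only if $z\leqslant 2$. Thus the 95% interval needs no condition on the leverage scores, while the 99% interval does. For regression coefficients and linear functionals of eigenvectors, the worst-case coverage is exactly $\Phi(z/\sqrt2)$ when $1.7\leqslant z\leqslant 2$. This is 91.71% at the nominal 95% level.

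Both results follow from dimension-free inequalities for the variance of the sketching error conditional on the random signs. The main step bounds its third and fourth moments, for arbitrary inputs, by counting weighted configurations of affine planes over $\mathbb F_2$.

**Keywords:** Sketching algorithm, Hadamard transform, confidence interval, Gaussian scale mixture, Rademacher chaos.

**Mathematics Subject Classification (2020):** 62F25, 60E15, 68W20

## 1 Introduction

A confidence interval computed from a sketch is meant for a user who does not analyze the full dataset. That user is poorly placed to check assumptions about its singular vectors, so it matters what the interval delivers when those assumptions fail.

Let $X\in\mathbb R^{n\times p}$ be fixed, and let $S$ be an SRHT that keeps each transformed row with probability $\gamma=m/n$. Write $\Lambda_i$ and $\hat\Lambda_i$ for the $i$th eigenvalues of $X^\top X$ and $X^\top S^\top SX$. Wang, Zhang and Dobriban (2024) show that

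$$
\hat\Lambda_i\left(1\pm z\sqrt{3(1-\gamma)/m}\right) \tag{1}
$$

covers $\Lambda_i$ with probability tending to $2\Phi(z)-1$, provided that the leverage scores of $X$ tend to zero. They give similar intervals for eigenvectors and least squares. They also show by example that normality can fail without delocalization.

A failure of normality need not be a failure of coverage. Localized data make the variance of the error random, which tends to thicken its tails. They can also reduce the average variance, which helps. We determine which effect wins.

### 1.1 A concrete result: sketched eigenvalues without delocalization

**Theorem 1.1 (Informal).** *Let $p$ be fixed and $m(1-\gamma)\to\infty$. Consider all datasets with a bounded condition number and separated eigenvalues, with no restriction on their singular vectors. The interval (1) has asymptotic coverage at least $2\Phi(z)-1$ on all of them if and only if $z\leqslant2$.*

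Three features of this result stand out.

- **The procedure is unchanged.** It uses one Hadamard transform, with no permutation, resampling or variance estimation.
- **Delocalized data are least favorable when $z\leqslant 2$.** The case covered by the existing theory has the lowest coverage.
- **The 95% level lies just inside the valid range.** The threshold corresponds to a nominal level of 95.45%.

**Proof sketch of Theorem 1.1.** Given the random signs, the normalized error is approximately Gaussian with a random variance $1+\xi$. Let $s$ be the sum of the fourth powers of the entries of the $i$th left singular vector. Then

$$
\mathbb E\xi=-\tfrac23s,\qquad \operatorname{Var}\xi\leqslant\tfrac83s .
$$

Up to a positive factor, the excess noncoverage is the expectation of $\xi+(z^2-3)\xi^2/4+\cdots$. For a vector that is constant on a large subgroup of $\mathbb F_2^\ell$, this expectation is $\frac23(z^2-4)s+O(s^{3/2})$. This proves necessity.

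For sufficiency, $s$ need not be small, and at $z=2$ the leading terms cancel. We show that whenever $\operatorname{Var}\xi$ is large enough to threaten coverage, $\xi$ is skewed to the right. We also bound its fourth moment in terms of its third. Quartic majorants of the Gaussian tail then give the inequality for every $s$.

### 1.2 Main results and contributions

We reduce worst-case coverage to an extremal problem over unit vectors (Proposition 2.3). We solve it for eigenvalues when $z\leqslant 2$ (Theorem 3.1), and for least squares and eigenvectors when $1.7\leqslant z\leqslant2$ (Theorem 3.4). Table 1 gives the resulting values.

**Table 1:** Worst-case asymptotic coverage without delocalization.

| Nominal level | $z$ | Eigenvalues | Least squares and eigenvectors |
|---|---|---|---|
| 90% | 1.645 | 90% | between 87.7% and 87.8% |
| 95% | 1.960 | 95% | 91.71% |
| 95.45% | 2 | 95.45% | 92.14% |
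| 99% | 2.576 | between 95.0% and 98.8% | between 95.0% and 96.6% |

The reduction also gives a necessary and sufficient condition for asymptotic normality of the quadratic form that governs an eigenvalue (Corollary 2.2).

### 1.3 Related Work

The closest work is Wang, Zhang and Dobriban (2024). The intervals, the reduction to quadratic forms, the conditioning on the signs, and the dyadic expansion of the conditional variance with its mean are theirs. Their SRHT limit theorems assume delocalization, $m/\log^2n\to\infty$ and $\limsup\gamma<1$. Earlier limit theorems for Hadamard sketches also impose conditions excluding outliers (Ahfock et al., 2021; Zhang et al., 2023). Bootstrap methods replace the closed-form intervals by resampling (Lopes et al., 2018; Narahara et al., 2026). To our knowledge, the worst-case coverage of the closed-form intervals has not been determined at any level.

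Recent work treats arbitrary inputs by composing several randomized Hadamard transforms (Ben-Basat et al., 2026; Sun and Xu, 2026). After a single transform, the tail of one coordinate can exceed the Gaussian tail by a factor of about 3.18 (Bentkus and Dzindzalieta, 2015). Our comparison concerns the norm of the sketch and has constant one.

Our conditional variance is the fourth power of the $L^4$ norm of a randomly signed Walsh polynomial. For equal weights, Rodier (2003) gives its mean and bounds its variance. For trigonometric polynomials with equal weights, Katz and Ramirez (2023) compute the skewness and kurtosis. We need inequalities that hold for all weights.

Variance mixtures also arise as limits of quadratic chaos (Bhattacharya et al., 2022). Thresholds on the level of a test under Gaussian scale mixtures appear in Székely (2006), where Student's test is conservative for large critical values. Polynomial majorants are a classical tool in moment problems (Karlin and Studden, 1966). Lemma A.1 uses the known representation of critical points as eigenvalues of a compressed matrix (Pereira, 2003).

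### 1.4 Organization of the paper

Section 2 gives the reduction, Section 3 states the coverage results, and Section 4 discusses their scope. Proofs are in the Appendix.

### 1.5 Notation and Definitions

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. For $z>0$, let

$$
F_z(w)=2\bar\Phi(z/\sqrt w)\quad(w>0),\qquad F_z(0)=0 .
$$

We take $n=2^\ell$, padding with zeros if needed, and index rows by $G=\mathbb F_2^\ell$. A *plane* is a set of four distinct points of $G$ with sum zero. Two distinct planes share at most two points. The symbol $\sum_P$ denotes a sum over planes. For a vector $x$ and $A\subset G$, we write $x^A=\prod_{j\in A}x_j$.

## 2 Reduction to Gaussian Scale Mixtures

### 2.1 Setting

The SRHT is $S=\gamma^{-1/2}BHD$, where $H_{rj}=n^{-1/2}(-1)^{\langle r,j\rangle}$. The matrices $B$ and $D$ are independent and diagonal, with i.i.d. Bernoulli$(\gamma)$ and Rademacher entries, respectively. Put

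$$
\eta=\sqrt{(1-\gamma)/m},\qquad N=m(1-\gamma).
$$

In asymptotic statements, $p\geqslant2$ is fixed and $m=m_n$ is any sequence with $N\to\infty$. We usually suppress the index $n$.

Let $\widetilde X=SX$. Let $v_i$ and $\hat v_i$ be unit eigenvectors for $\Lambda_i$ and $\hat\Lambda_i$, with $v_i^\top\hat v_i\geqslant0$. For a response $y$, let $\beta,\varepsilon$ be the least-squares coefficient and residual of $(X,y)$, and let $\hat\beta,\tilde\varepsilon$ be those of $(SX,Sy)$. Besides (1), we study the intervals of Wang, Zhang and Dobriban (2024) for $c^\top v_i$ and $c^\top\beta$:

$$
c^\top\hat v_i\pm z\eta\left(\sum_{k\ne i}\frac{\hat\Lambda_i\hat\Lambda_k}{(\hat\Lambda_i-\hat\Lambda_k)^2}(c^\top\hat v_k)^2\right)^{1/2}, \tag{2}
$$

$$
c^\top\hat\beta\pm z\eta\,\|\tilde\varepsilon\|\left(c^\top(\widetilde X^\top\widetilde X)^{-1}c\right)^{1/2}. \tag{3}
$$

A sequence of problems is *admissible* if $X$ has full column rank, $\|c\|=1$, and the following hold.

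- **PCA.** We have $\limsup\Lambda_1/\Lambda_p<\infty$ and $\liminf\min_k\Lambda_k/\Lambda_{k+1}>1$. For (2), also $\limsup(c^\top v_i)^2<1$.
- **LS.** We have $\varepsilon\neq0$.

Let $C_{\rm val}(z)$, $C_{\rm vec}(z)$ and $C_{\rm LS}(z)$ be the infima, over admissible sequences, of the lower limits of the coverage probabilities of (1), (2) and (3). An undefined interval counts as failing to cover.

### 2.2 Quadratic forms and coverage

For unit vectors $a,\tilde a\in\mathbb R^G$, put $f=\sqrt nHDa$ and $g=\sqrt nHD\tilde a$, and define

$$
T(a,\tilde a)=\eta^{-1}\left(a^\top S^\top S\tilde a-a^\top\tilde a\right),\qquad W(a,\tilde a)=\frac1n\sum_{r}f_r^2g_r^2 .
$$

Orthogonality of characters gives $W=\sum_{i+j+k+l=0}D_iD_jD_kD_l\,a_ia_j\tilde a_k\tilde a_l$. A quadruple with sum zero either splits into two pairs of equal indices or lists a plane. Hence

$$
W(a,\tilde a)=1+2(a^\top\tilde a)^2-2\sum_ja_j^2\tilde a_j^2+\sum_Pc_PD^P,\qquad c_P=4\sum_{A\subset P,\,|A|=2}a^A\tilde a^{P\setminus A}. \tag{4}
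$$

**Lemma 2.1 (Uniform mixture approximation).** *There is an absolute constant $C$ such that, for all $n$, $0<m<n$, unit vectors $a,\tilde a$, and $t\ne0$,*

$$
\left|\mathbb P(T\leqslant t)-\mathbb P(\sqrt W Z\leqslant t)\right|\leqslant\frac{C}{|t|^3\sqrt N},
$$

*where $Z\sim\mathcal N(0,1)$ is independent of $W$. Moreover, $\mathbb ET^2=\mathbb EW\leqslant3$.*

**Corollary 2.2 (Criterion for normality).** *For unit vectors $a_n$,*

$$
\frac{T(a_n,a_n)}{\sqrt{3-2\|a_n\|_4^4}}\Rightarrow\mathcal N(0,1)\quad\text{if and only if}\quad\sum_P(a_n^P)^2\to0 .
$$

Large coordinates therefore do not by themselves prevent normality. For instance, normality holds whenever the support contains no plane.

**Proposition 2.3 (Worst-case coverage).** *For every $z>0$,*

$$
1-C_{\rm val}(z)=\sup_{n,\,a}\mathbb EF_z\big(W(a,a)/3\big),
$$

$$
1-C_{\rm vec}(z)=1-C_{\rm LS}(z)=\sup_{n,\,a\perp\tilde a}\mathbb EF_z\big(W(a,\tilde a)\big),
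$$

*where the suprema are over unit vectors.*

## 3 Worst-Case Coverage for Specific Targets

### 3.1 Eigenvalues

**Theorem 3.1 (Two-sigma rule).** *If $0<z\leqslant2$, then $C_{\rm val}(z)=2\Phi(z)-1$. If $z>2$, then $C_{\rm val}(z)<2\Phi(z)-1$.*

Validity comes from the following inequality, which involves no asymptotics.

**Theorem 3.2 (Gaussian comparison).** *For every $n$, every unit vector $a\in\mathbb R^G$, and $0<z\leqslant2$,*

$$
\mathbb EF_z\big(W(a,a)/3\big)<2\bar\Phi(z).
$$

With Lemma 2.1, this gives a finite-sample bound for every unit vector $a$ and $0<z\leqslant 2$:

$$
\mathbb P\left(\big|\|Sa\|^2-1\big|>z\sqrt3\,\eta\right)\leqslant2\bar\Phi(z)+\frac{C}{z^3\sqrt N}.
$$

The main ingredient is a set of moment inequalities. By (4),

$$
\xi:=\frac{W(a,a)}3-1=Y-\delta,\qquad Y=8\sum_Pa^PD^P,\qquad \delta=\frac{2s}3,\qquad s=\|a\|_4^4 . \tag{5}
$$

Since $n^{-1}\sum_rf_r^2=1$, we have $W(a,a)\geqslant1$, so $\xi\geqslant-2/3$. Write $\sigma^2=\mathbb EY^2$, $\mu_3=\mathbb EY^3$ and $\mu_4=\mathbb EY^4$.

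**Lemma 3.3 (Moments of the conditional variance).** *For every unit vector $a$ with $s<1$,*

$$
\sigma^2\leqslant\tfrac83s(1-s), \tag{6}
$$

$$
\max\left\{0,\ \frac{18\sigma^4}{1-s}-24s\sigma^2\right\}\leqslant\mu_3\leqslant24s\sigma^2, \tag{7}
$$

$$
\mu_4\leqslant3\sigma^4+\min\{60s,\ 1+30s\}\,\mu_3 . \tag{8}
$$

### 3.2 Least squares and eigenvectors

**Theorem 3.4 (Exact worst-case coverage).** *If $1.7\leqslant z\leqslant2$, then*

$$
C_{\rm LS}(z)=C_{\rm vec}(z)=\Phi(z/\sqrt2).
$$

*For every $z>0$, both quantities lie between $1-\kappa/z^2$ and $\Phi(z/\sqrt2)$, where $\kappa=\sup_{t>0}2t^2\bar\Phi(t)\approx0.3314$. The lower bound also holds for $C_{\rm val}(z)$.*

The worst case is attained by

$$
a=\tfrac1{\sqrt2}(1,1,0,0,0,\dots,0)^\top,\qquad\tilde a=\tfrac1{\sqrt2}(0,0,1,1,0,\dots,0)^\top, \tag{9}
$$

for which $W$ equals $0$ or $2$ with equal probability. In regression, this describes a coefficient determined by two observations, with the residual carried by two others. The supports are disjoint, so localization makes the variance random without lowering its mean.

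The next lemma is what rules out worse examples.

**Lemma 3.5 (Moments for orthogonal vectors).** *If $a\perp\tilde a$ are unit vectors, then $\mathbb EW\leqslant1$ and $\mathbb E(W^2+4W)\leqslant6$. Both bounds are attained by (9).*

## 4 Summary and Discussion

At the 95% level, delocalization can be removed from SRHT inference for eigenvalues. For regression coefficients and eigenvectors, removing it costs 3.29 percentage points of coverage in the worst case.

The eigenvalue result depends on the details of the sketch. Suppose that exactly $m$ rows are sampled without replacement, so that the natural interval has $2$ in place of $3$ in (1). If $a$ is constant on one plane, then with probability $1/2$ we have $f^2\equiv1$. Otherwise, $f^2$ equals $4$ on a quarter of the rows and vanishes elsewhere. The hypergeometric central limit theorem gives noncoverage $\bar\Phi(z\sqrt{2/3})$, which is 5.48% at $z=1.96$. Thus Bernoulli sampling is essential to the 95% guarantee.

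We have not determined $C_{\rm val}(z)$ exactly for $z>2$, or $C_{\rm LS}(z)$ outside $[1.7,2]$. Our results concern one target at a time, with $p$ fixed. Worst-case coverage of joint confidence regions remains open.

# Appendix

## A Technical Lemmas

### A.1 A ratio of symmetric sums

**Lemma A.1.** *Let $\zeta_1,\dots,\zeta_q\geqslant0$ have sum at most one. Let $E_k$ be the sum of $\zeta_{j_1}^2\cdots\zeta_{j_k}^2$ over ordered $k$-tuples of distinct indices. Then $E_4\leqslant t(1-t)^3E_3$ for some $t\in[0,E_1]$.*

*Proof.* We may assume $E_4>0$. For any nonzero $\zeta\geqslant0$, put

$$
L=\|\zeta\|_1,\qquad R=\|\zeta\|_2^2,\qquad \Gamma=\operatorname{diag}(\zeta),\qquad \Pi=I-\zeta\zeta^\top/R .
$$

Let $\zeta'$ be the vector of singular values of $\Gamma\Pi$, and let $\mathcal P_\zeta(\tau)=\prod_j(1+\tau\zeta_j^2)$. The matrix determinant lemma gives

$$
\mathcal P_{\zeta'}(\tau)=\det(I+\tau\Gamma\Pi\Gamma)=\mathcal P_\zeta(\tau)\Big(1-\frac \tau R\sum_j\frac{\zeta_j^4}{1+\tau\zeta_j^2}\Big)=\frac1R\,\frac{d}{d\tau}\mathcal P_\zeta(\tau).
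$$

By Hölder's inequality, $\sum\zeta_j^3\geqslant R^2/L$ and $\sum\zeta_j^4\geqslant R^3/L^2$. Therefore

$$
\|\zeta'\|_1^2\leqslant\|\Gamma^{1/2}\|_F^2\,\|\Gamma^{1/2}\Pi\|_F^2=L\Big(L-\frac{\sum\zeta_j^3}R\Big)\leqslant L^2-R,
$$

$$
\|\zeta'\|_2^2=R-\frac{\sum\zeta_j^4}R\leqslant R\Big(1-\frac R{L^2}\Big).
$$

Iterate $\zeta\mapsto\zeta'$ from the given vector, and let $L_k,R_k$ be the values of $L,R$ after $k$ steps. Since $E_k=\mathcal P_\zeta^{(k)}(0)$, we have $R_k=E_{k+1}/E_k>0$ for $k\leqslant3$.

Set $b_0=1$ and $b_{k+1}=b_k-R_k$. By induction, $R_k\leqslant L_k^2\leqslant b_k$ and $R_{k+1}\leqslant R_kb_{k+1}/b_k$. Thus $t_k=R_k/b_k\in(0,1]$ is nonincreasing, with $t_0=E_1$. Finally,

$$
R_3=t_3(1-t_0)(1-t_1)(1-t_2)\leqslant t_3(1-t_3)^3. \qquad\square
$$

### A.2 Majorants of the Gaussian tail

For $u>-1$, define

$$
\psi_z(u)=\frac{F_z(1+u)-F_z(1)}{F_z'(1)}=\int_0^u(1+t)^{-3/2}\exp\left(\frac{z^2t}{2(1+t)}\right)dt. \tag{10}
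$$

For either sign of $u$, this is nondecreasing in $z$. Write $\psi=\psi_2$ and $h(u)=\psi(u)-u$.

**Lemma A.2.** *For $u\geqslant-2/3$ and $J\geqslant2$,*

$$
h(u)\leqslant\frac{u^2}4-\frac{3u^3}8+\frac{u^4}4, \tag{11}
$$

$$
h(u)\leqslant\frac47\cdot\frac{u^2(J-u)^2}{(J+2/3)^2}. \tag{12}
$$

*Proof.* We have $\psi''/\psi'=(1-3u)/(2(1+u)^2)$. Thus $h$ is convex for $u\leqslant1/3$ and concave for $u\geqslant1/3$.

Let $\pi(u)=u+u^2/4-3u^3/8+u^4/4$. Then

$$
2(1+u)^2\pi''-(1-3u)\pi'=u^2(5+25u+72u^2)/8\geqslant0 .
$$

So $\pi'/\psi'$ is nondecreasing, and it equals one at zero. Integrating from zero proves (11).

For (12), first take $J=2$. The right side is then $q(u)=\frac9{112}u^2(2-u)^2$. We use $F_2(1)=0.045500$, $F_2'(1)=0.107982$, and the following normal tail values. The last two columns are accurate to $10^{-4}$.

| $u$ | $F_2(1+u)$ | $h(u)$ | $q(u)$ |
|---|---|---|---|
| $-2/3$ | 0.000532 | 0.2502 | 0.2540 |
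| $-7/12$ | 0.001946 | 0.1800 | 0.1825 |
| $-1/2$ | 0.004678 | 0.1220 | 0.1256 |
| $1$ | 0.157299 | 0.0353 | 0.0804 |
| $3/2$ | 0.205903 | $-0.0145$ | 0.0452 |

- On $[-2/3,-1/2]$, we have $(q-h)''\leqslant q''<2.36$. Between tabulated points, $q-h$ is at least its linear interpolant minus $2.36/(8\cdot12^2)<0.0021$. The three tabulated differences exceed $0.0023$.
- On $[-1/2,4/5]$, the right side of (11) is at most $q$, because $19u^2-6u-8\leqslant0$ there.
- On $[4/5,3/2]$, concavity and $h'(1)=e/\sqrt8-1\in(-0.04,0)$ give $h<0.044$, while $q\geqslant q(3/2)>0.045$.
- On $[3/2,\infty)$, the function $h$ is decreasing, and hence negative.

For $-2/3\leqslant u\leqslant2$, the ratio $(J-u)/(J+2/3)$ is nonnegative and nondecreasing in $J\geqslant2$. For $u>2$, we have $h(u)<0$. This proves (12) for all $J\geqslant 2$. $\square$

## B Proofs of Results in Section 2

### B.1 Proof of Lemma 2.1

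We use the inequality of Bikelis (1966). If $X_r$ are independent and centered, with total variance $w>0$, then

$$
\Big|\mathbb P\Big(\sum_rX_r\leqslant t\Big)-\Phi(t/\sqrt w)\Big|\leqslant\frac{C_0\sum_r\mathbb E|X_r|^3}{(\sqrt w+|t|)^3}
$$

for all $t$, where $C_0$ is an absolute constant.

Since $n^{-1}\sum_rf_rg_r=a^\top\tilde a$, we have $T=N^{-1/2}\sum_r(B_r-\gamma)f_rg_r$. Given $D$, the summands are independent and centered, with total variance $W$. Their third absolute moments sum to at most $N^{-1/2}n^{-1}\sum_r|f_rg_r|^3$.

The even moments of a normalized Rademacher sum are at most the Gaussian ones, so $\mathbb E|f_rg_r|^3\leqslant15$. Apply the inequality given $D$ and average, noting that $T=0$ when $W=0$. The bound $\mathbb EW\leqslant3$ follows from (4). $\square$

### B.2 Proof of Corollary 2.2

By (4), $\mathbb EW=3-2\|a_n\|_4^4\in[1,3]$ and $\operatorname{Var}W=576\sum_P(a_n^P)^2$. By Lemma 2.1, the stated convergence is equivalent to $\sqrt{W/\mathbb EW}\,Z\Rightarrow\mathcal N(0,1)$. This holds if $\operatorname{Var}W\to0$.

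Conversely, Jensen's inequality gives $\mathbb EW^4\leqslant\mathbb Ef_0^{16}\leqslant\mathbb EZ^{16}$. Weak convergence therefore implies convergence of fourth moments. Thus $3\,\mathbb EW^2/(\mathbb EW)^2\to3$, and $\operatorname{Var}W\to0$. $\square$

### B.3 Proof of Proposition 2.3

Let $X=ULV^\top$ be the SVD, with columns $U_k$ of $U$, and put $\Omega=U^\top S^\top SU-I_p$. Lemma 2.1 gives $\|\Omega\|=O_P(\eta)$, and $\eta\leqslant N^{-1/2}\to0$.

**PCA.** In the basis $V$, the sketched Gram matrix is $L(I_p+\Omega)L$. After scaling so that $\Lambda_1=1$, admissibility keeps the eigenvalues and their gaps away from zero. The perturbation expansions at a simple eigenvalue give

$$
\hat\Lambda_i/\Lambda_i-1=\eta\,T(U_i,U_i)+O_P(\eta^2),
$$

$$
c^\top(\hat v_i-v_i)=\eta\,\|b\|\,T(Ub/\|b\|,U_i)+O_P(\eta^2).
$$

Here $b_i=0$ and $b_k=(c^\top v_k)\sqrt{\Lambda_i\Lambda_k}/(\Lambda_i-\Lambda_k)$ for $k\ne i$. By admissibility, $\|b\|$ is bounded away from zero. The square root in (2) is $\|b\|(1+o_P(1))$.

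**LS.** Put $\bar\varepsilon=\varepsilon/\|\varepsilon\|$ and $b=L^{-1}V^\top c$. Since $U^\top\bar\varepsilon=0$, we have $U^\top S^\top S\bar\varepsilon=O_P(\eta)$. Therefore

$$
\frac{c^\top(\hat\beta-\beta)}{\|\varepsilon\|\|b\|}=\frac{b^\top(I_p+\Omega)^{-1}U^\top S^\top S\bar\varepsilon}{\|b\|}=\eta\,T(Ub/\|b\|,\bar\varepsilon)+O_P(\eta^2).
$$

The sketch preserves all norms on the span of $U$ and $\bar\varepsilon$ up to a factor $1+O_P(\eta)$. Hence the half-width in (3) is $z\eta\|\varepsilon\|\|b\|(1+o_P(1))$.

**Coverage.** In each case, outside an event of vanishing probability, the interval fails to cover exactly when $|T|>z\sqrt{w_0}+o_P(1)$. Here $w_0=3$ for (1), and $w_0=1$ otherwise. We have $|\partial_tF_t(w)|\leqslant1/(2t)$ uniformly in $w$. By Lemma 2.1, the noncoverage probability is thus $\mathbb EF_z(W/w_0)+o(1)$. For (2) and (3), the two arguments of $W$ are orthogonal. This bounds the worst-case noncoverage by the stated suprema.

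Conversely, fix a unit vector $a$ or an orthonormal pair $(a,\tilde a)$, and pad with zeros as $n$ grows. By (4), padding does not change the law of $W$. Each choice arises from an admissible sequence.

- For (1), take $X=UL$ with fixed distinct singular values and $U_i=a$.
- For (2), take such an $X$ with $U_i=\tilde a$ and $U_k=a$ for some $k\neq i$, and let $c=e_k$.
- For (3), take $X=U$ with $U_1=a$ and $U^\top\tilde a=0$, and let $y=\tilde a$ and $c=e_1$. $\square$

## C Proofs of Results in Section 3

### C.1 Proof of Lemma 3.3

Put $x_j=a_j^2$, $b_j=D_ja_j$ and $Q=\sum_Pb^P$, so that $Y=8Q$.

For $d\ne0$, the group $G$ is partitioned into *$d$-pairs* $\{j,j+d\}$. The union of two distinct $d$-pairs is a plane. Each plane is such a union for exactly three values of $d$, which we call its *directions*.

Let $M_k(d)$ be the sum of $x^{A_1}\cdots x^{A_k}$ over ordered $k$-tuples of distinct $d$-pairs, and let $M_k=\sum_{d\ne0}M_k(d)$. Then

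$$
M_1=\frac{1-s}2,\qquad M_1(d)\leqslant\frac s2,\qquad\sum_{d\text{-pairs }A}2\sqrt{x^A}\leqslant1. \tag{13}
$$

**Second moment.** We have $\mathbb EQ^2=\sum_Px^P=M_2/6$, so $\sigma^2=32M_2/3$. Also $M_2(d)\leqslant M_1(d)^2\leqslant sM_1(d)/2$. Summing over $d$ gives (6).

**Third moment.** A triple of planes contributes to $\mathbb EQ^3$ only if $P_3=P_1\triangle P_2$. It then has a unique representation $(A_1\cup A_2,\,A_1\cup A_3,\,A_2\cup A_3)$ by three distinct $d$-pairs. Thus $\mu_3=512M_3\geqslant0$. The bound $M_3(d)\leqslant sM_2(d)/2$ gives the upper bound in (7).

Fix $d$ with $M_1(d)>0$, and let $p_k=\sum_A(x^A)^k$, summing over $d$-pairs. Since $p_3\geqslant p_2^2/p_1$ and $M_2(d)=p_1^2-p_2$,

$$
M_3(d)=p_1^3-3p_1p_2+2p_3\geqslant\frac{2M_2(d)^2}{M_1(d)}-M_1(d)M_2(d).
$$

The Cauchy–Schwarz inequality and (13) now give $M_3\geqslant4M_2^2/(1-s)-sM_2/2$. This is the remaining bound in (7).

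**Fourth moment.** Call an ordered quadruple of planes *even* if every point lies in an even number of them. Only these contribute to $\mathbb EQ^4$, and each has a nonnegative weight $\mathbb E\,b^{P_1}b^{P_2}b^{P_3}b^{P_4}$.

If two planes of an even quadruple coincide, so do the other two. Such quadruples have total weight at most $3(\mathbb EQ^2)^2$.

Let $\mathcal W$ be the total weight of the even quadruples of distinct planes. For such a quadruple, let $\iota$ be the number of $i\in\{2,3,4\}$ with $|P_1\cap P_i|=2$. The four points of $P_1$ are covered by the three other planes, so $\iota\geqslant1$.

Four distinct $d$-pairs give an even quadruple

$$
(A_1\cup A_2,\ A_2\cup A_3,\ A_3\cup A_4,\ A_4\cup A_1)
$$

with $\iota=2$. Moving its third plane to the second or fourth position gives two more. All quadruples obtained in this way are different, and their total weight is $3M_4$. Summing $\iota$ against the weights and using symmetry, we obtain

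$$
\mathcal W+3M_4\leqslant3\mathcal W_{12}, \tag{14}
$$

where $\mathcal W_{12}$ is the part of $\mathcal W$ with $|P_1\cap P_2|=2$.

To compute $\mathcal W_{12}$, let $\rho_d(P)=2\sum x^A$, summing over $d$-pairs disjoint from $P$. Let $\rho(P)$ be the sum of $\rho_d(P)$ over the three directions of $P$. Then

$$
\sum_{|P_1\cap P_2|=2}b^{P_1}b^{P_2}=\sum_P\rho(P)\,b^P .
$$

Let $M_*(d)=\sum(x^{A_1})^2x^{A_2}x^{A_3}$, summing over ordered triples of distinct $d$-pairs, and let $M_*=\sum_dM_*(d)$. In an even quadruple, $|P_1\cap P_2|=2$ forces $|P_3\cap P_4|=2$. Squaring the last display, taking expectations, and removing the terms with $\{P_3,P_4\}=\{P_1,P_2\}$ gives

$$
\mathcal W_{12}=\sum_Px^P\rho(P)^2-2M_* .
$$

By the Cauchy–Schwarz inequality over the three directions,

$$
\sum_Px^P\rho(P)^2\leqslant3\sum_P\ \sum_{d\text{ direction of }P}x^P\rho_d(P)^2=6(M_4+M_*).
$$

Insert this in (14), and use $M_1(d)M_3(d)=M_4(d)+3M_*(d)$. We find

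$$
\mathcal W\leqslant15M_4+12M_*=\sum_{d\ne0}\big(11M_4(d)+4M_1(d)M_3(d)\big).
$$

Multiplying by $8^4$ and using (13),

$$
\mu_4\leqslant3\sigma^4+512\sum_{d\ne0}\big(88M_4(d)+16sM_3(d)\big). \tag{15}
$$

Apply Lemma A.1 to $\zeta_A=2\sqrt{x^A}$. It gives $4M_4(d)\leqslant t(1-t)^3M_3(d)$ for some $0\leqslant t\leqslant\min\{1,2s\}$. Moreover,

$$
1+7t-22t(1-t)^3=\left(1-\tfrac{15}2t+\tfrac92t^2\right)^2+\tfrac14t^2(3+6t+7t^2)\geqslant0 .
$$

Hence $88M_4(d)\leqslant\min\{44s,\,1+14s\}M_3(d)$. With (15) and $\mu_3=512M_3$, this proves (8). $\square$

### C.2 Proof of Theorem 3.2

By (10) and its monotonicity in $z$, it suffices to prove that $\mathbb E\psi(\xi)=\mathbb Eh(\xi)-\delta<0$. If $s=1$, then $\xi\equiv-2/3$ and this is clear. Assume $s<1$.

**Case 1: $s\leqslant1/56$.** Expanding (11) with $\xi=Y-\delta$ gives

$$
4\,\mathbb E\psi(\xi)\leqslant-4\delta+\delta^2\left(1+\tfrac32\delta+\delta^2\right)+\sigma^2\left(1+\tfrac92\delta+6\delta^2\right)-\left(\tfrac32+4\delta\right)\mu_3+\mu_4 .
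$$

By (6) and (8), $\mu_4\leqslant8s\sigma^2+60s\mu_3$. In this range, $\frac32+4\delta-60s\geqslant0.47$. Thus

$$
4\,\mathbb E\psi(\xi)\leqslant-\tfrac83s+0.46s^2+\sigma^2(1+11.05s)-0.47\mu_3 .
$$

Write $\sigma^2=\frac83s(1-s)r$ with $r\in[0,1]$. By (7), $\mu_3\geqslant24s(2r-1)\sigma^2$. Therefore

$$
\frac{3}{2s}\,\mathbb E\psi(\xi)\leqslant-1+0.18s+(1-s)\,r\,(1+22.33s-22.56sr).
$$

The function $r(1+22.33s-22.56sr)$ increases on $[0,1]$ and is at most one at $r=1$. The right side is thus at most $-0.82s<0$.

**A common bound for the remaining cases.** By (12), it suffices to find $J\geqslant2$ such that

$$
\mathbb E\,\xi^2(J-\xi)^2<\tfrac76\,s\,(J+2/3)^2. \tag{16}
$$

Put $K=J+2\delta$ and $\nu=\delta(J+\delta)$. Then $\xi(\xi-J)=Y^2-KY+\nu$, so the left side of (16) equals

$$
\mu_4-2K\mu_3+(K^2+2\nu)\sigma^2+\nu^2 .
$$

Suppose that $1/6<\theta\leqslant2K-\min\{60s,1+30s\}$. By (8) and $\mu_3\geqslant 0$, we have $\mu_4-2K\mu_3\leqslant3\sigma^4-\theta\mu_3$. By (7), the left side of (16) is then at most

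$$
\nu^2+(K^2+2\nu+24s\theta)\,\sigma^2-\left(\frac{18\theta}{1-s}-3\right)\sigma^4 .
$$

Maximizing over $\sigma^2$ gives

$$
\mathbb E\,\xi^2(J-\xi)^2\leqslant\nu^2+\frac{(K^2+2\nu+24s\theta)^2}{72\theta/(1-s)-12}. \tag{17}
$$

**Case 2: $1/56\leqslant s\leqslant1/28$.** Take $J=2$ and $\theta=0.9+0.037/s$. This choice is allowed if $0.037+0.9s\leqslant4s-\frac{172}3s^2$. That inequality holds at both endpoints, and hence throughout by concavity.

Here $K^2+2\nu\leqslant4+8.1s$ and $\nu^2\leqslant0.07s$. By (17),

$$
s^{-1}\,\mathbb E\,\xi^2(2-\xi)^2\leqslant0.07+\frac{(4.888+29.7s)^2}{2.664+52.8s}.
$$

The fraction is convex in $s$, and its endpoint values are below $8.15$ and $7.79$. The right side is therefore below $8.22$. Since $\frac76(8/3)^2>8.29$, (16) holds.

**Case 3: $1/28\leqslant s<1$.** Take $J=1+86s/3>2$, so that $K=1+30s$, and take $\theta=K$. Since $0\leqslant\nu\leqslant2sK/3$, (17) gives

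$$
K^{-2}\,\mathbb E\,\xi^2(J-\xi)^2\leqslant\frac{4s^2}9+\frac{(3+166s)^2(1-s)}{108(5+181s)}.
$$

The right side of (16), divided by $K^2$, is

$$
\frac{7s}6\left(1+\frac{2-4s}{3K}\right)^2\geqslant\frac{7s}6\left(1+\frac{4-8s}{3K}\right)=\frac{7s(7+82s)}{18(1+30s)}.
$$

After clearing denominators, it remains to prove positivity of

$$
6s(5+181s)(49+566s-240s^2)-(3+166s)^2(1-s)(1+30s).
$$

This polynomial equals $-9+213s+s^2R(s)$, where

$$
R(s)=14024-161768s+566040s^2 .
$$

The discriminant of $R$ is negative, so $R>0$. If $s\geqslant1/20$, then $213s>9$. If $1/28\leqslant s\leqslant1/20$, then $R(s)>5900$, and $213s+s^2R(s)>7.6+7.5>9$. This proves (16). $\square$

### C.3 Proof of Theorem 3.1

For $z\leqslant2$, Theorem 3.2 and Proposition 2.3 give $C_{\rm val}(z)\geqslant2\Phi(z)-1$.

Now fix any $z>0$. Let $a$ equal $k^{-1/2}$ on a subgroup of size $k$ and vanish elsewhere. Then $s=1/k$. The subgroup contains $k(k-1)(k-2)/24$ planes, so $\sigma^2=\frac83s(1-s)(1-2s)$. Lemma 3.3 gives $\mu_4=O(s^2)$, and hence $\mathbb E|\xi|^3=O(s^{3/2})$.

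By (10), $\psi_z'(0)=1$, $\psi_z''(0)=(z^2-3)/2$, and $\psi_z'''$ is bounded on $[-2/3,\infty)$. Taylor's theorem gives

$$
\mathbb E\psi_z(\xi)=-\frac{2s}3+\frac{z^2-3}4\cdot\frac{8s}3+O(s^{3/2})=\frac{2(z^2-4)}{3k}+O(k^{-3/2}).
$$

Letting $k\to\infty$ in Proposition 2.3 shows that $C_{\rm val}(z)\leqslant2\Phi(z)-1$ for every $z$. If $z>2$, the last display is positive for some fixed $k$, so the inequality is strict. $\square$

The upper bound for eigenvalues at the 99% level in Table 1 comes from $k=4$, where $W$ equals $1$ or $4$ with equal probability.

### C.4 Proof of Lemma 3.5

Put

$$
x_j=a_j^2,\quad\tilde x_j=\tilde a_j^2,\quad w_j=a_j\tilde a_j,\quad\omega=\sum_jw_j^2,\quad\pi_j=(1-2x_j)(1-2\tilde x_j).
$$

By (4), $\mathbb EW=1-2\omega\leqslant1$ and $\operatorname{Var}W=\sum_Pc_P^2$. Expand $c_P^2$ according to whether the two subsets of $P$ share two points, one point, or none. This gives

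$$
\operatorname{Var}W=\sum\nolimits^*\big(4x_ix_j\tilde x_k\tilde x_l+16x_iw_jw_k\tilde x_l+4w_iw_jw_kw_l\big), \tag{18}
$$

where $\sum^*$ runs over ordered quadruples of distinct points with sum zero.

**The first term.** Let $r_d=\sum_jx_jx_{j+d}$, and define $\tilde r_d$ in the same way. The first term of (18) contributes at most

$$
4\sum_{d\ne0}r_d\tilde r_d\leqslant2\sum_{d\ne0}(r_d^2+\tilde r_d^2).
$$

Jensen's inequality gives $r_d^2\leqslant\sum_jx_jx_{j+d}^2$. Hence

$$
4\sum_{d\ne0}r_d^2\leqslant4\sum_jx_j^2(1-x_j)=1-\sum_jx_j(1-2x_j)^2 .
$$

The same bound holds for $\tilde x$. By the AM–GM inequality, the first term contributes at most $1-\sum_j|w_j\pi_j|$.

**The other two terms.** For $i\ne l$, we have

$$
\Big|\sum_{j\notin\{i,l\}}w_jw_{j+i+l}\Big|\leqslant\omega-w_i^2-w_l^2,\qquad|w_iw_l|\leqslant\frac{x_i\tilde x_l+x_l\tilde x_i}2 .
$$

Their total contribution is therefore at most

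$$
\begin{aligned}
20\sum_{i\ne l}x_i\tilde x_l(\omega-w_i^2-w_l^2)&=20\omega(1-\omega)-20\sum_jw_j^2(x_j+\tilde x_j-2x_j\tilde x_j)\\
&=10\omega-20\omega^2+10\sum_jw_j^2\pi_j .
\end{aligned}
$$

**Combining the bounds.** We claim that $10w_j^2\pi_j-|w_j\pi_j|\leqslant2w_j^2$. Put $t=|w_j|$. The claim is clear if $\pi_j\leqslant0$ or $t\leqslant1/10$.

Otherwise, orthonormality gives $2t\leqslant x_j+\tilde x_j\leqslant1$, and so $\pi_j\leqslant(1-2t)^2$. It then suffices that $(10t-1)(1-2t)^2\leqslant2t$, which is equivalent to $4t(1-2t)(3-5t)\leqslant1$. This holds because $(11t)(3-6t)(3-5t)\leqslant8$ by the AM–GM inequality.

We conclude that $\operatorname{Var}W\leqslant1+12\omega-20\omega^2$. Hence

$$
\mathbb E(W^2+4W)\leqslant1+12\omega-20\omega^2+(1-2\omega)^2+4(1-2\omega)=6-16\omega^2\leqslant6 .
$$

For (9), the first four rows form a plane $P$, and (4) gives $W=1+D^P$. Both bounds are then equalities. $\square$

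### C.5 Proof of Theorem 3.4

The pair (9) has $\mathbb EF_z(W)=\bar\Phi(z/\sqrt2)$. By Proposition 2.3, the worst-case coverage is at most $\Phi(z/\sqrt2)$. The general lower bound follows from $F_z(w)\leqslant\kappa w/z^2$, together with $\mathbb EW\leqslant1$ for orthogonal pairs and $\mathbb EW(a,a)\leqslant3$.

Now let $1.7\leqslant z\leqslant2$. Put $t=z/\sqrt2\in[1.2,\sqrt2]$ and $\lambda=t\phi(t)/\bar\Phi(t)$. The normal hazard rate is increasing, so $\lambda$ increases with $t$. Its values at $1.2$ and $\sqrt2$ are $2.025$ and $2.639$, to three decimals. Thus $2<\lambda<8/3$. Define

$$
q(w)=c_1w+c_2w^2,\qquad c_1=\bar\Phi(t)\,(2-\lambda/2),\qquad c_2=\bar\Phi(t)\,(\lambda-2)/4 .
$$

Then $c_1>4c_2>0$, $q(2)=F_z(2)$ and $q'(2)=F_z'(2)$.

We claim that $q\geqslant F_z$ on $[0,\infty)$. The derivatives $F_z''$ and $F_z'''$ have the signs of $z^2-3w$ and $z^4-10z^2w+15w^2$, respectively. Hence $F_z''$ is unimodal on $(0,z^2/3)$ and negative afterwards. The set where $(q-F_z)''<0$ is therefore empty or an interval $(w_1,w_2)\subset(0,2)$.

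If it is empty, the claim follows from convexity and tangency at $2$. Otherwise, we consider three ranges.

- On $[w_2,\infty)$, the difference $q-F_z$ is convex and has a double zero at $2$, so it is nonnegative.
- On $[0,w_1]$, it is convex, vanishes at zero, and has slope $c_1>0$ there, so it is nonnegative.
- On $[w_1,w_2]$, it is concave and nonnegative at both endpoints.

This proves the claim. By Lemma 3.5, every orthonormal pair satisfies

$$
\mathbb EF_z(W)\leqslant c_2\,\mathbb E(W^2+4W)+(c_1-4c_2)\,\mathbb EW\leqslant c_1+2c_2=\bar\Phi(z/\sqrt2).
$$

Proposition 2.3 completes the proof. $\square$
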